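# On the identifiability of Lipschitz continuous control problems from their Q-functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamilton–Jacobi Q-learning computes the value function $Q^L(x,a)$ of a control problem with $L$-Lipschitz actions, without estimating the dynamics $f$ or the reward $r$. We ask whether these functions, for a few values of the hyperparameter $L$, nevertheless determine $f$ and $r$. Let $n$ be the dimension of the state. For every bounded Lipschitz $f$ that vanishes on no open set, every discount rate and a generic reward, any $n+1$ prescribed values of $L$ determine both. For smooth data this number is sharp: $n$ values fail on an open set of rewards. For large discount rates we also identify the model from less. One value of $L$ suffices for a generic reward that is merely Lipschitz, and two suffice for control-affine dynamics. The action gradients for $n+2$ values determine $f$ exactly and $r$ up to potential shaping.

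## 1. Introduction

A reinforcement learning method is called model-free when it learns values without learning the dynamics. In continuous time, Kim, Shin and Yang [13] obtained such a method by requiring the action to be $L$-Lipschitz in time. The value $Q^L(x,a)$ then depends on the initial action and solves a Hamilton–Jacobi–Bellman (HJB) equation. Cho and Kim [10] studied the family $\{Q^L\}$ as $L$ varies. They bounded its increments, proved convergence to the classical value function, extended the constraint to $\ell_p$ norms, and trained $Q^L$ for a range of $L$ on each benchmark. In that work $L$ is a parameter to be tuned. We ask what such a sweep reveals: *do finitely many of the functions $Q^L$ determine the model, and how many are needed?*

Different models can have the same values [12], and the identification results we know for the dynamics vary the task. Richens et al. [17] and Batra [5] study what policies for a rich family of goals reveal about a finite transition kernel. The closest work is by Letcher et al. [14], who recover discrete-time dynamics from Q-values for several known rewards. For deterministic dynamics in $\mathbb R^n$, they show that $2n+1$ Gaussian goals suffice when the value functions are real analytic. They also give finite models in which a single reward is insufficient, even if all policies and discount factors are used. In the other direction, Cao, Cohen and Szpruch [8] recover the reward from policies for two discount factors when the dynamics are known. For linear elliptic equations, coefficients can be recovered from several solutions with independent gradients [2], and independence can be enforced by varying a frequency [1].

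In this paper there is one reward, it is unknown, and only $L$ varies. The HJB equation is linear in $(f,r)$, so counting unknowns suggests $n+1$ values of $L$. The difficulty is to show that the resulting equations are independent. The functions $Q^L$ need not even be Lipschitz. A change of reward affects all of them, through optimal trajectories that may be non-unique and may return infinitely often.

Our main result, Theorem 4.2, shows that $n+1$ values suffice for a generic reward, with no regularity assumption on $Q^L$ and no restriction on the discount rate. The idea is that an optimal trajectory contains a piece on which slower trajectories spend no time. Rewards placed there move the value functions independently, and the Borsuk–Ulam theorem then excludes a second model. Theorem 4.6 shows that $n+1$ is sharp for smooth data. The count is not universal: for a generic Lipschitz reward and a large discount rate, a single $Q^L$ is enough (Theorem 4.7). Theorem 5.3 gives a reconstruction formula and treats control-affine dynamics and action gradients.

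### Organization of paper

Section 2 fixes the setting. Section 3 studies how $Q^L$ responds to changes of the reward. Section 4 proves identifiability and its sharpness, and Section 5 treats reconstruction and reduced data. Section 6 lists what remains open. Two standard arguments are given in the Appendix.

### Notations

- We write $z=(x,a)\in\mathbb R^n\times\mathbb R^m=\mathbb R^d$ and $\xi=(\xi_x,\xi_a)$. The Euclidean norm is $|\cdot|$, and $B(z,R)$ is an open ball.
- $W^{1,\infty}$ is the space of bounded Lipschitz functions on $\mathbb R^d$. The space $C_b^\kappa$ consists of functions with bounded continuous derivatives up to order $\kappa$.
- $D^+v(z)$ is the set of $\xi$ with $v(y)\le v(z)+\xi\cdot(y-z)+o(|y-z|)$.
- We fix $\beta\in C_c^\infty(-1,1)$ with $\beta(0)=1$.

## 2. Setup and Preliminaries

Fix $\gamma>0$ and conjugate exponents $p,q\in[1,\infty]$. A *model* is a pair of bounded Lipschitz maps $f:\mathbb R^d\to\mathbb R^n$ and $r:\mathbb R^d\to\mathbb R$, as in [10, Assumption 2.1]. Put $\Lambda=\operatorname{Lip}(f)$.

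An *$L$-trajectory* is a Lipschitz curve $z(t)=(x(t),a(t))$, $t\ge0$, with $\dot x=f(z)$ and $\|\dot a\|_p\le L$. Its occupation measure $\mu$ is given by
$$\mu(\phi)=\int_0^\infty e^{-\gamma t}\phi(z(t))\,dt .$$
The value $Q^L(z)=Q^L[r](z)$ is the supremum of $\mu(r)$ over $L$-trajectories starting at $z$. It is the unique bounded uniformly continuous viscosity solution of
$$\gamma Q^L-f\cdot D_xQ^L-L\|D_aQ^L\|_q-r=0, \tag{2.1}$$
see [3, Chapter III]. We use dynamic programming and the following elementary facts.

**(P1)** The $L$-trajectories starting in a compact set are compact under locally uniform convergence, and $\mu(\phi)$ is continuous on them for bounded continuous $\phi$. Hence optimal trajectories exist. Their limits are optimal when the rewards converge uniformly.

**(P2)** If $\mu,\mu'$ are optimal at $z$ for $r,r'$, then
$$\mu(r'-r)\le Q^L[r'](z)-Q^L[r](z)\le\mu'(r'-r).$$
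The function $s\mapsto Q^L[r+s\phi](z)$ is convex. Where its derivative exists, it equals $\mu(\phi)$ for every optimal $\mu$.

**(P3)** For $\psi\in C_c^1(\mathbb R^d)$ and a continuous vector field $Y$,
$$\mu(\gamma\psi-Y\cdot D\psi)=\psi(z(0))+\int_0^\infty e^{-\gamma t}(\dot z-Y)\cdot D\psi\,dt .$$

**(P4)** If $\gamma>\Lambda$, then $\operatorname{Lip}(Q^L)\le\operatorname{Lip}(r)/(\gamma-\Lambda)$ by Gronwall's inequality; see [10, Lemma 3.1].

**Assumption 2.1.** The open set $\Omega=\{f\ne0\}$ is dense. Rewards are taken from a Fréchet space $\mathcal X$, continuously embedded in $W^{1,\infty}$, whose closure in the supremum norm contains $C_c(\mathbb R^d)$.

This assumption is in force throughout. Examples of $\mathcal X$ are $W^{1,\infty}$, the spaces $C_b^\kappa$ with $1\le\kappa\le\infty$, and the reproducing kernel space of a Gaussian kernel, which consists of analytic functions. A property is *generic* if it holds outside a meagre subset of $\mathcal X$.

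Given rate limits $0<L_0<\dots<L_N$, we write
$$Q_i=Q^{L_i},\qquad u=(u_1,\dots,u_N),\qquad u_i=Q_i-Q_0 .$$
We say that $Q_0,\dots,Q_N$ *determine the model* if every model $(\tilde f,\tilde r)$ whose value functions agree with them on an open set equals $(f,r)$ on that set. The competing model is arbitrary. Some rewards $r$ must be excluded, since $Q^L$ does not depend on $f$ when $r$ is constant.

The next proposition is classical; compare [4] for (i) and [11] for (ii). A proof is in the Appendix.

**Proposition 2.2.**

(i) *If $\xi\in D^+Q^L(z)$, then $\gamma Q^L(z)-f(z)\cdot\xi_x-L\|\xi_a\|_q-r(z)=0$. If, moreover, some optimal trajectory from $z$ has $\|\dot a\|_p\le L'<L$ on an initial time interval, then $\xi_a=0$.*

(ii) *Let $v,h$ be continuous and let $G$ be a Lipschitz vector field on an open set $U$. Suppose $G(z)\cdot\xi+h(z)=0$ for all $z\in U$ and $\xi\in D^+v(z)$. Then $v(Z(t))+\int_0^th(Z(s))\,ds$ is constant along each integral curve $Z$ of $G$ in $U$.*

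## 3. Some perturbation properties of $Q^L$

### 3.1. Regular rewards

We begin with a bound on the time spent in a thin slab. It accounts for all returns of the trajectory.

**Lemma 3.1.** *Suppose $\xi\cdot(f(z_0),b)\ne0$ whenever $\|b\|_p\le L$. There are $\varepsilon_0,C>0$ such that every $L$-trajectory satisfies*
$$\mu\big(\{z\in B(z_0,\varepsilon_0):|\xi\cdot(z-z_0)|\le\delta\}\big)\le C\delta\qquad\text{for all }\delta>0.$$
*If $z_0\in\Omega$, this applies to $\xi=(f(z_0),0)$.*

*Proof.* Choose $\varepsilon_0$ so that $\xi\cdot(f(z),b)$ has one sign and modulus at least $c>0$ for $z\in B(z_0,2\varepsilon_0)$ and $\|b\|_p\le L$. Divide $[0,\infty)$ into equal intervals so short that a trajectory moves less than $\varepsilon_0$ in each. On an interval in which the trajectory meets $B(z_0,\varepsilon_0)$, the function $\xi\cdot z(t)$ is monotone with speed at least $c$. So the time spent in the slab during that interval is at most $2\delta/c$. The discount factors of the intervals are summable. ∎

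Call $r$ *regular* if the following hold for $0\le i\le N$.

**(R1)** From each rational point, all optimal $L_i$-trajectories have the same occupation measure.

**(R2)** $Q_i$ takes different values at different rational points of $\Omega$.

The argument for (R1) below is the convexity argument familiar from Mañé's work [15]. The perturbation used for (R2) is a form of potential shaping [16].

**Lemma 3.2.** *The non-regular rewards lie in a countable union of closed sets, each of which meets every line in some fixed direction $\phi\in\mathcal X$ in a countable set. In particular, a generic reward is regular.*

*Proof.* Take a countable subset of $\mathcal X$ whose uniform closure contains $C_c$. For $\phi$ in this subset, a rational $z$ and $l\in\mathbb N$, consider the rewards having two optimal $L_i$-measures at $z$ with $\mu(\phi)-\mu'(\phi)\ge1/l$. This set is closed by (P1). By (P2), on each line in direction $\phi$ it consists of points where a convex function is not differentiable. These sets cover the failure of (R1).

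For (R2), let $z_1\ne z_2$ lie in $\Omega$, and apply Lemma 3.1 at $z_1$ with $\xi=(f(z_1),0)$. Take $\zeta\in C_c^\infty(B(z_1,\varepsilon_0))$ with $\zeta(z_1)=1$ and $\zeta(z_2)=0$. Put
$$\psi(z)=\beta\big(\xi\cdot(z-z_1)/\delta\big)\zeta(z).$$
Since $\xi_a=0$, the derivative $D_a\psi$ is bounded independently of $\delta$. By (P3) with $Y=(f,0)$ and Lemma 3.1, every $L_i$-trajectory satisfies
$$|\mu(\gamma\psi-f\cdot D_x\psi)-\psi(z(0))|\le C\delta .$$
Taking $\delta$ small and approximating uniformly, we find $\phi\in\mathcal X$ with $|\mu(\phi)-\psi(z(0))|\le1/4$ for all these trajectories. By (P2),
$$s\mapsto Q_i[r+s\phi](z_1)-Q_i[r+s\phi](z_2)$$
is strictly increasing for every $r$. Thus the closed set $\{r:Q_i(z_1)=Q_i(z_2)\}$ meets each line in direction $\phi$ at most once. ∎

### 3.2. Separation of the rate limits

The following lemma is the main step. It shows that $N$ perturbations of one reward move the increments of $u_1,\dots,u_N$ independently. We write $\theta\cdot\phi=\sum_k\theta_k\phi_k$.

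**Lemma 3.3.** *Let $r_0$ be regular, $B\subset\Omega$ an open ball and $\rho>0$. There is $z_0=(x_0,a_0)\in B$ with the following property. For every compact $\Sigma\subset\{|x-x_0|\ge\rho\}$, there are $\phi_1,\dots,\phi_N\in\mathcal X$, an open neighbourhood $\mathcal U$ of $r_0$ and $c,\delta>0$ such that*
$$\Phi(r,z):=u[r](z_0)-u[r](z)$$
*satisfies*
$$|\Phi(r+\theta\cdot\phi,z)-\Phi(r+\theta'\cdot\phi,z)|\ge c|\theta-\theta'| \tag{3.1}$$
*for all $r\in\mathcal U$, $z\in\Sigma$ and $|\theta|,|\theta'|\le\delta$.*

*Proof.* In Steps 1 and 2, optimality refers to $r_0$.

*Step 1: choice of $z_0$.* After shrinking $B$, fix $0<\tau\le\rho/(3\|f\|_\infty)$ such that $L_N$-trajectories from $B$ stay in $\Omega$ up to time $\tau$. For $1\le k\le N$, let $S_k$ be the set of points from which some optimal $L_k$-trajectory has $\|\dot a\|_p\le L_{k-1}$ a.e. on $[0,\tau]$. It is closed by (P1).

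If $S_k$ contained a ball in $B$, Proposition 2.2(i) would give $\xi_a=0$ for every supergradient of $Q_k$ there. By Proposition 2.2(ii), $Q_k$ would be independent of $a$ in that ball, contrary to (R2). We may therefore choose a rational $z_0\in B\setminus\bigcup_kS_k$.

*Step 2: a set on which slower trajectories spend no time.* Fix $k$. Let $\hat z=(\hat x,\hat a)$ be an optimal $L_k$-trajectory from $z_0$, with measure $\hat\mu$. There is a compact $I\subset(0,\tau)$ of positive measure at whose points $\hat a$ is differentiable with $\|\dot{\hat a}\|_p>L_{k-1}$. Since $\hat x$ is $C^1$ with nonzero derivative, we can shrink $I$ so that $\hat z$ is injective on it. Put $\Gamma=\hat z(I)$, so that $\hat\mu(\Gamma)>0$. We claim that
$$\mu(\Gamma)=0\quad\text{for every }L_{k-1}\text{-trajectory}, \tag{3.2}$$
$$\mu'(\Gamma)\le e^{-\gamma\tau}\hat\mu(\Gamma)\quad\text{for every optimal }L_k\text{-trajectory from }\Sigma. \tag{3.3}$$

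If (3.2) fails for $z(\cdot)$, there are times $t_l\to t$, $t_l\ne t$, with $z(t_l)=\hat z(s_l)$ and $z(t)=\hat z(s)$, where $s_l,s\in I$. Injectivity and compactness give $s_l\to s$. The state components of both curves have the same nonzero derivative $f(z(t))$ at this point, so $(s_l-s)/(t_l-t)\to1$. But $\|\hat a(s_l)-\hat a(s)\|_p\le L_{k-1}|t_l-t|$, which contradicts $s\in I$.

For (3.3), suppose the trajectory first meets $\Gamma$ at time $T$, at the point $\hat z(s)$ with $s\in I$. Then $T\ge\rho/\|f\|_\infty-\tau\ge2\tau$. Follow $\hat z$ up to time $s$, and then follow the tail of the other trajectory from time $T$. This curve is optimal from $z_0$, so its measure is $\hat\mu$ by (R1). Hence $\hat\mu(\Gamma)\ge e^{\gamma(T-s)}\mu'(\Gamma)$, which gives (3.3).

*Step 3: choice of $\phi_k$.* Put $c_k=\frac12(1-e^{-\gamma\tau})\hat\mu(\Gamma)>0$, and let $\eta>0$. Take $\varphi_l\in C_c$ with $1\ge\varphi_l\downarrow\mathbf 1_\Gamma$. On any compact family of trajectories, $\max\mu(\varphi_l)$ decreases to $\sup\mu(\Gamma)$, because the functions $\mu(\varphi_l)$ are continuous and decrease in $l$. Approximating $\varphi_l$ for large $l$, we obtain $\phi_k\in\mathcal X$ with $\|\phi_k\|_\infty\le2$ such that:

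- $|\mu(\phi_k)|<\eta$ for all $L_{k-1}$-trajectories starting in $\Sigma\cup\{z_0\}$;
- $\mu(\phi_k)-\mu'(\phi_k)>c_k$ for all optimal $L_k$-measures $\mu$ from $z_0$ and $\mu'$ from $\Sigma$.

By (P1), the second property persists for rewards uniformly close to $r_0$. Choose $\mathcal U$ and $\delta$ so that it holds, for every $k$, at all $r+\theta\cdot\phi$ with $r\in\mathcal U$ and $\theta\in[-\delta,\delta]^N$.

*Step 4.* Pass from $\theta'$ to $\theta$ one coordinate at a time and use (P2). The difference in (3.1) equals $A(\theta-\theta')$ for a matrix $A$ with
$$A_{kk}\ge c_k-2\eta,\qquad |A_{ik}|\le4\eta\ \ (i<k),\qquad |A_{ik}|\le8/\gamma\ \ (\text{all }i,k).$$
The numbers $c_k$ do not depend on $\eta$. For small $\eta$ we therefore have $\det A\ge\frac12\prod_kc_k$, so $A^{-1}$ is uniformly bounded. ∎

The directions in Lemmas 3.2 and 3.3 were chosen only as uniform approximations of functions in $C_c$. They can therefore be taken from any dense subspace of $\mathcal X$.

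### 3.3. Localized perturbations

At a point of differentiability, one can prescribe the change of $Q^L$ to leading order.

**Lemma 3.4.** *Let $Q=Q^L[r]$ be differentiable at $z_0\in\Omega$. Suppose $b\mapsto b\cdot D_aQ(z_0)$ has a unique maximizer $b_0$ on $\{\|b\|_p\le L\}$. For $\Psi\in C_c^\infty(\mathbb R^d)$ put*
$$Y=(f(z_0),b_0),\qquad\psi_\varepsilon(z)=\Psi\Big(\frac{z-z_0}\varepsilon\Big),\qquad\phi_\varepsilon=\gamma\psi_\varepsilon-Y\cdot D\psi_\varepsilon .$$
*Then, as $\varepsilon\to0$,*
$$\|Q^L[r+s\phi_\varepsilon]-Q^L[r]-s\psi_\varepsilon\|_\infty\le o(1)\,|s| .$$
*This is uniform for $|s|\le\varepsilon^2$ and for $\Psi$ bounded in $C^1$ with support in a fixed ball $B(0,R)$.*

*Proof.* Since $|\phi_\varepsilon|\le C/\varepsilon$, Lemma 3.1 gives $|\mu(s\phi_\varepsilon)|\le C\varepsilon^2$ for every $L$-trajectory. Let $z(\cdot)$ be optimal for $r$ or for $r+s\phi_\varepsilon$. Each of its tails is then $C\varepsilon^2$-optimal for $r$.

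Consider one of the time intervals in the proof of Lemma 3.1 during which $z(\cdot)$ meets $\overline B(z_0,R\varepsilon)$. Let $t_1,t_2$ be the first and last such times in it. Then $t_2-t_1\le C\varepsilon$, and
$$Q(z(t_1))\le\int_{t_1}^{t_2}e^{-\gamma(t-t_1)}r(z(t))\,dt+e^{-\gamma(t_2-t_1)}Q(z(t_2))+C\varepsilon^2 .$$
Expand at $z_0$ and use $(\gamma Q-r)(z_0)=Y\cdot DQ(z_0)$. This yields
$$\int_{t_1}^{t_2}D_aQ(z_0)\cdot(b_0-\dot a)\,dt\le o(\varepsilon).$$
By uniqueness of $b_0$, for every $\eta>0$ there is $C_\eta$ with
$$|b-b_0|\le\eta+C_\eta\,D_aQ(z_0)\cdot(b_0-b)\qquad\text{for }\|b\|_p\le L.$$
Hence $\int_{t_1}^{t_2}|\dot z-Y|\,dt=o(\varepsilon)$, uniformly over trajectories and intervals. Summing in (P3) gives $\mu(\phi_\varepsilon)=\psi_\varepsilon(z(0))+o(1)$, and (P2) concludes the proof. ∎

## 4. Identification of $(f,r)$ from $Q^L$

### 4.1. General identifiability result

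We need a standard set-valued form of the Borsuk–Ulam theorem, proved in the Appendix.

**Lemma 4.1.** *Let $\mathcal C$ be a compact convex subset of a Banach space, and let $\pi:\mathcal C\to\mathbb R^k$ be continuous. Let $\theta\mapsto\mathcal G_\theta\subset\mathcal C$ be defined on the sphere $S^k$, with closed graph and nonempty convex values. Then $\pi(\mathcal G_\theta)\cap\pi(\mathcal G_{-\theta})\ne\emptyset$ for some $\theta$.*

**Theorem 4.2.** *Let $\gamma>0$, $p\in[1,\infty]$ and $0<L_0<\dots<L_n$ be arbitrary, and let Assumption 2.1 hold.*

(i) *For a generic $r\in\mathcal X$, the $n+1$ functions $Q^{L_0},\dots,Q^{L_n}$ determine the model.*

(ii) *If $\gamma>\Lambda$ and $\mathcal X$ is a separable Banach space, the same holds almost surely for every Gaussian measure on $\mathcal X$ with full support.*

*Proof.* *Step 1: the exceptional sets.* Fix a ball $B$ with rational centre, rational radius $R$ and $\overline B\subset\Omega$. Fix also an index $j\le n$ and $M\in\mathbb N$. Let $\mathcal C$ be the set of maps $(g,h):\overline B\to\mathbb R^n\times\mathbb R$ that are bounded by $M$, are $M$-Lipschitz, and have $g_j\equiv1$. It is convex and compact in the supremum norm. Let $\mathcal G(r)$ consist of the $(g,h)\in\mathcal C$ such that
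$$g(z)\cdot\xi_x+h(z)=0\qquad\text{for all } i,\ z\in B,\ \xi\in D^+Q_i[r](z). \tag{4.1}$$

Each $\mathcal G(r)$ is convex. If continuous functions $v_l$ converge uniformly to $v$, every $\xi\in D^+v(z)$ is a limit of some $\xi_l\in D^+v_l(z_l)$ with $z_l\to z$. So $\mathcal G$ has closed graph, and
$$\mathcal B=\{r\in\mathcal X:\mathcal G(r)\ne\emptyset\}$$
is closed.

Suppose another model has the same value functions on an open set $U$. By Proposition 2.2(i), $(g,h)=(\tilde f-f,\tilde r-r)$ satisfies (4.1) on $U$. If $g\equiv0$ on $U$, then $h\equiv0$ there, since supergradients exist at a dense set of points. Otherwise some $g_j$ has no zero on a rational closed ball in $U\cap\Omega$, and we divide $(g,h)$ by $g_j$. Thus every reward for which the theorem fails lies in one of the countably many sets $\mathcal B$.

*Step 2: reduction to $n-1$ parameters.* Let $r_0$ be regular. Apply Lemma 3.3, with $N=n$ and $\rho=R/(2M)$, to the ball concentric with $B$ of radius $R/2$. Take
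$$\Sigma=\{(x,a_0)\in\overline B:x_j=x_{0,j}+\rho\},$$
which lies in an affine space of dimension $n-1$. For $(g,h)\in\mathcal C$, let $\pi(g,h)\in\Sigma$ be the position at time $\rho$ of the integral curve of $(g,0)$ from $z_0$. The curve stays in $B$, and $\pi$ is continuous.

If $(g,h)\in\mathcal G(r)$, Proposition 2.2(ii) shows that all $Q_i[r]$ change by the same amount along this curve. Therefore
$$\Phi(r,z)=0\qquad\text{for all }z\in\pi(\mathcal G(r)). \tag{4.2}$$

*Step 3: proof of (i).* If $\mathcal B$ had interior points, we could choose a regular $r_0$ among them. Then $\mathcal G(r_0+\theta\cdot\phi)$ would be nonempty for all $\theta$ on a small sphere in $\mathbb R^n$. By Lemma 4.1 and (4.2), there would be $\theta\ne0$ and $z\in\Sigma$ with
$$\Phi(r_0+\theta\cdot\phi,z)=\Phi(r_0-\theta\cdot\phi,z)=0 .$$
This contradicts (3.1). So each $\mathcal B$ is nowhere dense.

*Step 4: proof of (ii).* Let $\mathbb P$ be the Gaussian measure. Its Cameron–Martin space is dense, and translations by its elements preserve null sets [6]. Choose all directions in Lemmas 3.2 and 3.3 from this space. By Fubini's theorem, each closed set in Lemma 3.2 has a null translate in its direction $\phi$, and hence is null. So almost every reward is regular.

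Let $r_0$ be regular and $r\in\mathcal U$. Suppose $|\theta|,|\theta'|\le\delta$ and
$$\Phi(r+\theta\cdot\phi,z)=\Phi(r+\theta'\cdot\phi,z')=0,\qquad z,z'\in\Sigma.$$
Then (3.1) and (P4) give $|\theta-\theta'|\le C|z-z'|$. By (4.2), the set $\{|\theta|\le\delta:r+\theta\cdot\phi\in\mathcal B\}$ lies in a Lipschitz image of a subset of $\Sigma$. It is therefore Lebesgue null in $\mathbb R^n$.

Fubini's theorem and translation give $\mathbb P(\mathcal B\cap(\mathcal U+\theta\cdot\phi))=0$ for almost every small $\theta$. For small $\theta$, the set $\mathcal U+\theta\cdot\phi$ is a neighbourhood of $r_0$. Countably many such neighbourhoods cover the regular rewards, so $\mathbb P(\mathcal B)=0$. ∎

**Remark 4.3.** For these rewards, the $n+1$ functions also determine $Q^L$ for every other $L$ and $p$, as well as the classical value function. The identification is qualitatively stable. If models $(f_l,r_l)$ are bounded in $W^{1,\infty}$ and their $n+1$ value functions converge pointwise to the $Q_i$, then $(f_l,r_l)\to(f,r)$ locally uniformly. Indeed, every Arzelà–Ascoli limit is a model with the same value functions.

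### 4.2. Sharpness for smooth data

The next assumption is the regime in which semiconvexity of $Q^L$ is obtained in the proof of [10, Proposition 4.5].

**Assumption 4.4.** We have $f\in C_b^2$, $\gamma>2\Lambda$, and $\mathcal X=C_b^\kappa$ with $2\le\kappa\le\infty$.

**Lemma 4.5.** *Let Assumption 4.4 hold. Let $z^\pm$ be $L$-trajectories, and let $z^0$ be the $L$-trajectory whose initial state and whose action are the averages of theirs. For $\phi\in C_b^2$,*
$$|\mu^+(\phi)+\mu^-(\phi)-2\mu^0(\phi)|\le C\|\phi\|_{C^2}\Big(|x^+(0)-x^-(0)|^2+\int_0^\infty e^{-\gamma t}|a^+-a^-|^2dt\Big),$$
*with $C$ independent of $L$. In particular, $Q^L[r]+C\|r\|_{C^2}|z|^2$ is convex for a suitable such $C$.*

*Proof.* Put $\Delta=z^+-z^-$ and $y=x^++x^--2x^0$, and fix $\gamma'\in(2\Lambda,\gamma)$. Young's inequality gives
$$\tfrac d{dt}|\Delta_x|^2\le\gamma'|\Delta_x|^2+C|\Delta_a|^2.$$
So $\int_0^\infty e^{-\gamma t}|\Delta|^2dt$ is bounded by a constant times the bracket in the statement. For $F\in C_b^2$,
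$$|F(z^+)+F(z^-)-2F(z^0)|\le\operatorname{Lip}(F)|y|+C\|F\|_{C^2}|\Delta|^2 .$$
Taking $F=f$ and using $y(0)=0$, we get $\int e^{-\gamma t}|y|\,dt\le C\int e^{-\gamma t}|\Delta|^2dt$. Taking $F=\phi$ proves the estimate. For the last assertion, let $z^0$ be optimal and let $a^\pm$ be its action shifted by opposite constants. ∎

**Theorem 4.6.** *Under Assumption 4.4, there is a nonempty open set of rewards $r\in\mathcal X$ with the following property. For any $n$ rate limits, there are models different from $(f,r)$, and arbitrarily close to it in $W^{1,\infty}$, with the same $n$ value functions on all of $\mathbb R^d$.*

*Proof.* Let $\omega\in C_b^\infty(\mathbb R)$ be even, nondecreasing on $[0,\infty)$, and equal to $t^2$ on $[-2,2]$. Put $r_*(a)=-\sum_j\omega(a_j)$. We consider $r=r_*+\phi$ with $\|\phi\|_{C^2}<\eta$. We first show that, for small $\eta$, every $Q^L$ is $C^{1,1}$ on $U=\mathbb R^n\times(-1,1)^m$.

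Given an $L$-trajectory from $U$, clip each coordinate of its action to $[-1,1]$. This produces an $L$-trajectory $(\bar x,\bar a)$ from the same point. Put $\ell=\min(1,|a-\bar a|)$. Then
$$r_*(\bar a)-r_*(a)\ge\ell,\qquad|\dot x-\dot{\bar x}|\le\Lambda|x-\bar x|+C\ell .$$
Gronwall's inequality gives
$$\bar\mu(r)-\mu(r)\ge(1-C\eta)\int_0^\infty e^{-\gamma t}\ell\,dt.$$
So, for small $\eta$, optimal actions can be taken in $[-1,1]^m$, where $r_*=-|a|^2$.

Apply Lemma 4.5 to two such optimal trajectories, starting at $z_+,z_-\in U$. We obtain
$$Q^L(z_+)+Q^L(z_-)-2Q^L\Big(\frac{z_++z_-}2\Big)\le C\eta|x_+-x_-|^2+\Big(C\eta-\frac12\Big)\int_0^\infty e^{-\gamma t}|a^+-a^-|^2dt .$$
For $\eta$ small, independently of $L$, the function $Q^L$ is thus semiconcave on $U$. It is also semiconvex, and hence $C^{1,1}$ [7].

Now take $n$ rate limits, so that $N=n-1$. The $(n-1)\times n$ matrix $D_xu$ is locally Lipschitz on $U$. Its rank is constant near a point where the rank is maximal. Cramer's rule and a cutoff give a nonzero Lipschitz field $g$, compactly supported in $U$, with $(D_xu)g=0$. Set
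$$\tilde f=f+tg,\qquad\tilde r=r-t\,g\cdot D_xQ_0,\qquad t\ne0 .$$
Each $Q_i$ solves (2.1) for this model classically in $U$, and the equation is unchanged off the support of $g$. By uniqueness, the $Q_i$ are its value functions. ∎

### 4.3. A single Q-function for rough rewards

The construction above uses the Lipschitz continuity of $D_xQ^L$. For a generic reward in the Lipschitz class, the number of functions needed drops to one.

**Theorem 4.7.** *Let $\gamma>\Lambda$, $1<p<\infty$ and $L>0$. Let $\mathcal X$ be $W^{1,\infty}$ or $C_b^1$. For a generic $r\in\mathcal X$, the function $Q^L$ alone determines the model.*

*Proof.* Define $\mathcal C,\mathcal G,\mathcal B$ as in Step 1 of Theorem 4.2, using only $Q^L$. Suppose a regular $r$ is interior to $\mathcal B$. By (P4) and (R2), $Q^L$ is differentiable at some $z_0\in B$ with $D_aQ^L(z_0)\ne0$. As $1<p<\infty$, Lemma 3.4 applies there, with $b_0\ne0$.

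Choose a linear form $\lambda$ on $\mathbb R^d$, depending only on the action component, with $\lambda(Y)=1$. Take $\zeta\in C_c^\infty$ equal to $1$ on $\overline B(0,M)$. For $\theta\in S^n$ and $A,K\ge1$, put
$$W_\theta(y)=\zeta(y)\sum_{l=1}^{n+1}\theta_l\,y_j^l,\qquad\Psi_\theta(y)=A\,W_\theta\big(y-\lambda(y)Y\big)\,\beta\big(\lambda(y)/K\big).$$
The function $\Psi_\theta$ has compact support. The factor containing $W_\theta$ is constant in direction $Y$, so $\|Y\cdot D\Psi_\theta\|_{C^1}\le CA/K$.

Let $r_\theta=r+\varepsilon^2\phi_\varepsilon$, where $\phi_\varepsilon$ is built from $\Psi_\theta$ as in Lemma 3.4. Then
$$\|r_\theta-r\|_{C^1}\le CA/K+O(\varepsilon).$$
Given $A$, fix $K$ so large that, for small $\varepsilon$, all $r_\theta$ lie in $\mathcal B$ and within distance $1$ of $r$.

Since $g_j\equiv1$, evaluation at $z_0$ maps $\mathcal C$ into an affine space of dimension $n$. Lemma 4.1 gives $\theta$ and elements of $\mathcal G(r_\theta)$ and $\mathcal G(r_{-\theta})$ with the same value $(g^0,h^0)$ at $z_0$. Their integral curves from $z_0$ are $z_0+t(g^0,0)+O(t^2)$. By Proposition 2.2(ii) and (P4),
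$$\big|Q^L[r_{\pm\theta}]\big(z_0+\varepsilon t(g^0,0)\big)-Q^L[r_{\pm\theta}](z_0)+\varepsilon th^0\big|\le C_1\varepsilon^2\qquad(0\le t\le1),$$
with $C_1$ independent of $A,K,\varepsilon$. Subtract these two expansions and apply Lemma 3.4. Since $g^0_j=1$, we get
$$A\max_{0\le t\le1}\Big|\sum_{l=1}^{n+1}\theta_lt^l\Big|\le C_1+o(1).$$
The maximum has a positive lower bound on $S^n$. Choosing $A$ large gives a contradiction, so each $\mathcal B$ is nowhere dense. ∎

## 5. Reconstruction and reduced data

Assumption 4.4 holds throughout this section. We use the following consequence of Lemma 4.5 and [18, Theorem 24.5].

**(P5)** Suppose $r_l\to r$ in $\mathcal X$, $z_l\to z$, and both $DQ_i[r_l](z_l)$ and $DQ_i[r](z)$ exist. Then $DQ_i[r_l](z_l)\to DQ_i[r](z)$.

### 5.1. Independence of the state gradients

For a generic reward, the entries of the $N\times n$ matrix $D_xu$ satisfy no prescribed polynomial relation, even when evaluated at several actions.

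**Proposition 5.1.** *Let $a_1,\dots,a_J\in\mathbb R^m$ be distinct, and let $B\subset\mathbb R^d$ be a ball. Let $F(z;P^1,\dots,P^J)$ be a polynomial in $J$ matrices of size $N\times n$, whose coefficients are Lipschitz on $B$ and not all identically zero. Put*
$$F[r](x,a)=F\big(x,a;D_xu[r](x,a+a_1),\dots,D_xu[r](x,a+a_J)\big).$$
*Then $\mathcal Z=\{r:F[r]=0\text{ a.e. in }B\}$ is closed and nowhere dense.*

*Proof.* Closedness follows from (P5). We use induction on the degree; in degree zero, $\mathcal Z$ is empty. Let $k$ be the largest row index on which $F$ depends. After relabelling and translating, $F$ depends on row $k$ of $P^1$, and $a_1=0$. Let $F'$ be the gradient of $F$ in that row. Suppose $\mathcal Z$ has interior points. By induction, one of them is a regular $r$ for which $F'[r]$ is not a.e. zero.

*Step 1: choice of a point.* Let $\mathcal D\subset B$ be the set of full measure where all $Q_i(x,a+a_j)$ are differentiable. Their gradients are continuous relative to $\mathcal D$. By (R2), for each nonzero rational $e\in\mathbb R^m$, the set $\{e\cdot D_aQ_k\ne0\}$ is open and dense in $\mathcal D$. For every $p$, the maximizer in Lemma 3.4 is unique once $D_aQ_k$ avoids finitely many rational hyperplanes. So there is $z_0\in\mathcal D\cap\Omega$ at which that lemma applies to $Q_k$, with
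$$D_aQ_k(z_0)\ne0,\qquad v:=F'[r](z_0)\ne0 .$$

Choose $\xi$ with $\xi_a=D_aQ_k(z_0)$, $\xi\cdot Y=0$ and $\xi_x\cdot v\ne0$. This is possible because $\xi\cdot Y=0$ places $\xi_x$ on an affine hyperplane that misses the origin. For $\|b\|_p\le L_{k-1}$,
$$\xi\cdot(f(z_0),b)\le(L_{k-1}-L_k)\|\xi_a\|_q<0 .$$

*Step 2: the perturbation.* Fix $\zeta\in C_c^\infty(B(0,1))$ with $\zeta(0)=1$. For $0<\delta<1$, let $\Psi(y)=\beta(\xi\cdot y/\delta)\zeta(y)$. Since $\xi\cdot Y=0$, we have $|\phi_\varepsilon|\le C/\varepsilon$ with $C$ independent of $\delta$. Its support lies in a slab of width $C\delta\varepsilon$. Lemma 3.1 therefore gives $|\mu(\phi_\varepsilon)|\le C\delta$ for all $L_{k-1}$-trajectories.

Keep $\delta$ fixed. Choose $s=s(\varepsilon)\in(0,\varepsilon^2]$ so small that $r_\varepsilon=r+s\phi_\varepsilon$ lies in $\mathcal Z$ and tends to $r$ in $\mathcal X$. By (P2) and Lemma 3.4, the function $w=(u[r_\varepsilon]-u[r])/s$ satisfies
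$$\|w_i\|_\infty\le C\delta\quad(i<k),\qquad\|w_k-\psi_\varepsilon\|_\infty\le C\delta+o(1). \tag{5.1}$$

*Step 3: the linearized relation.* Subtracting $F[r]=0$ from $F[r_\varepsilon]=0$ gives
$$\sum_{i\le k}\sum_{j\le J}C_{ij}(z)\cdot D_xw_i(x,a+a_j)=0\quad\text{a.e. in }B. \tag{5.2}$$
Here $C_{ij}$ is the gradient of $F$ in row $i$ of $P^j$, averaged over the segment between the two sets of arguments. These fields are uniformly bounded. By (P5), $C_{k1}=v+o(1)$ on $B(z_0,\varepsilon)$.

For a convex function $V$ and any vector $\xi'$, testing the measure $\Delta V$ against a cutoff gives
$$|D^2V|(B(z_0,\varepsilon))\le C\varepsilon^{d-1}\|DV-\xi'\|_{L^\infty(B(z_0,2\varepsilon))}.$$
Apply this to the shifted functions $Q_i[r]$ and $Q_i[r_\varepsilon]$, after adding $C|z-z_0|^2$. By (P5), their gradients have total variation $o(\varepsilon^{d-1})$ on $B(z_0,\varepsilon)$. The same holds for $C_{ij}$, which is a Lipschitz function of $z$ and these gradients.

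Test (5.2) against $\Theta((z-z_0)/\varepsilon)$, with $\Theta\in C_c^\infty(B(0,1))$, and integrate by parts. The terms containing $\operatorname{div}_xC_{ij}$ are $o(\varepsilon^{d-1})$. For $j\ne1$ and small $\varepsilon$, the function $\psi_\varepsilon(x,a+a_j)$ vanishes on $B(z_0,\varepsilon)$. Divide by $\varepsilon^{d-1}$, use (5.1), and let $\varepsilon\to0$. We obtain
$$\Big|\int\Psi\;v\cdot D_x\Theta\,dy\Big|\le C\delta\int|D\Theta|\,dy,$$
with $C$ independent of $\delta$ and $\Theta$.

Take $\Theta=\delta\,v\cdot D_x\Psi$. The left side is $\delta\int|v\cdot D_x\Psi|^2dy$. It has a positive limit as $\delta\to0$, because $v\cdot\xi_x\ne0$. On the right, $|D\Theta|\le C/\delta$ on a support of volume $O(\delta)$, so that side is $O(\delta)$. This is a contradiction. ∎

The coefficients of the relation may even be unknown functions of the state.

**Corollary 5.2.** *Let $E_1(z,P),\dots,E_K(z,P)$ be polynomials in $P$ with Lipschitz coefficients, and let $U\subset\mathbb R^n$ and $V\subset\mathbb R^m$ be balls. For a generic $r$, there are no functions $c_\nu:U\to\mathbb R$ such that, for a.e. $x\in U$,*
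$$R_x(a,P):=\sum_\nu c_\nu(x)E_\nu(x,a,P)$$
*is not identically zero on $V\times\mathbb R^{N\times n}$, while $R_x(a,D_xu(x,a))=0$ for a.e. $a\in V$.*

*Proof.* Let $J$ be the largest dimension, over $x\in U$, of the span of the functions $E_\nu(x,\cdot,\cdot)$ on $V\times\mathbb R^{N\times n}$. We may assume that $J\ge1$ and that $E_1,\dots,E_J$ are independent at $x_0$. There are points $(a_j,P^j)$ with $\det[E_\nu(x_0,a_j,P^j)]_{\nu,j\le J}\ne0$. By continuity, the $a_j$ can be taken distinct.

Apply Proposition 5.1 to $F=\det[E_\nu(x,a+a_j,P^j)]$ on a small ball about $(x_0,0)$. For a generic $r$, we have $F[r]\ne0$ on a set of positive measure. If the $c_\nu$ existed, Fubini's theorem would give $(x,a)$ in this set such that $R_x\not\equiv0$, while $R_x$ vanishes at the $J$ points $(a+a_j,D_xu(x,a+a_j))$. At this $x$, the functions $E_1,\dots,E_J$ form a basis of the span, by maximality of $J$. Evaluation at those $J$ points is injective on the span, so $R_x\equiv0$, a contradiction. ∎

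### 5.2. Identification results

**Theorem 5.3.** *Let Assumptions 2.1 and 4.4 hold. Fix $0<L_0<\dots<L_{n+1}$ and finitely many bounded Lipschitz functions $\sigma_\nu(a)$. For a generic $r\in\mathcal X$, the following hold.*

(i) *Let $u=(u_1,\dots,u_n)$. Almost everywhere on an open dense set, $D_xu$ is invertible and*
$$f=(D_xu)^{-1}\big(\gamma u_i-L_i\|D_aQ_i\|_q+L_0\|D_aQ_0\|_q\big)_{i=1}^n,$$
$$r=\gamma Q_0-f\cdot D_xQ_0-L_0\|D_aQ_0\|_q .$$

(ii) *If a model with $\tilde f-f=\sum_\nu g_\nu(x)\sigma_\nu(a)$ has the same two value functions $Q_0,Q_1$, then $(\tilde f,\tilde r)=(f,r)$.*

(iii) *Suppose a model with $\operatorname{Lip}(\tilde f)<\gamma$ satisfies $D_a\tilde Q_i=D_aQ_i$ a.e. for $0\le i\le n+1$. Then $\tilde f=f$, and $\tilde r=r+\gamma\psi-f\cdot D\psi$ a.e. for some bounded Lipschitz function $\psi(x)$.*

With $\sigma=(1,\tanh a_1,\dots,\tanh a_m)$, part (ii) covers control-affine systems with saturated inputs. Two rate limits then suffice in every dimension, with no structure imposed on the reward. Part (iii) uses only the gradients from which the algorithms of [10, 13] compute their actions.

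*Proof.* (i) Apply Proposition 5.1 to $F=\det P$ on every rational ball. By (P5), the determinant remains nonzero, wherever defined, near a point where it is nonzero. The formulas follow by subtracting the equations (2.1).

(ii) Put $g=\tilde f-f$. The equations give $g\cdot D_xu_1=0$ a.e. If $g\not\equiv0$, it has no zero on some product $U\times V$ of rational balls. Then $R_x(a,P)=P\cdot g(x,a)$ contradicts Corollary 5.2, applied with $N=1$ to the functions $\sigma_\nu(a)P_l$. So $g\equiv0$, and (2.1) gives $\tilde r=r$.

(iii) By (P4), $\tilde Q_i=Q_i+\psi_i(x)$ with $\psi_i$ bounded and Lipschitz. Put $N=n+1$, $g=\tilde f-f$ and $\chi=(\psi_i-\psi_0)_{i=1}^N$. Subtracting the equations gives
$$(D_xu+D\chi)\,g=\gamma\chi-(D\chi)f\quad\text{a.e.} \tag{5.3}$$

Suppose $g$ has no zero on a product $U\times V$ of rational balls. Let $x\in U$ be a point where $\chi$ is differentiable. If the right side of (5.3) is not identically zero for $a\in V$, define
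$$R_x(a,P)=\det\big[\,P+D\chi(x),\ \ \gamma\chi(x)-D\chi(x)f(x,a)\,\big].$$
Otherwise, let $R_x(a,P)$ be the determinant of the first $n$ rows of $P+D\chi(x)$.

In both cases $R_x\not\equiv0$, and (5.3) gives $R_x(a,D_xu)=0$ a.e. Moreover, $R_x$ is a combination of monomials of degree at most $n+1$ in $P$ and $f(x,a)$, with coefficients depending only on $x$. This contradicts Corollary 5.2, so $g\equiv0$.

Now fix $a$. By (5.3), $(D\chi)f(\cdot,a)=\gamma\chi$ a.e. The flow of $f(\cdot,a)$ preserves null sets, so $\chi(x(t))=e^{\gamma t}\chi(x(0))$ along almost every flow line. Since $\chi$ is bounded, it vanishes. The equations for $i=0$ now give the claim with $\psi=\psi_0$. ∎

## 6. Discussions

For a generic reward, varying the Lipschitz bound alone reveals the whole model. Among all bounded Lipschitz models, the number of value functions needed for a generic smooth reward is exactly $n+1$ in the regime of Assumption 4.4. The competing models in Theorem 4.6 are Lipschitz, and we do not claim that they are smooth. We also do not claim that the numbers in Theorem 5.3(ii) and (iii) are optimal.

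The results concern exact value functions, with $\gamma$, $p$ and the $L_i$ known. Remark 4.3 gives no rate, so they do not yet bound the error of a model extracted from trained networks. Dynamics that vanish on an open set are not covered. It also remains open whether the optimal feedbacks alone, which retain only the direction of $D_aQ^L$, determine the dynamics when $m\ge2$.

## 7. Appendix

### 7.1. Proof of Proposition 2.2

(i) Fix $b$ with $\|b\|_p\le L$. Let $z_{-t}$ be the point from which $\dot a=b$ leads to $z$ in time $t$. Dynamic programming and the supergradient inequality give
$$t\,r(z)+(1-\gamma t)Q^L(z)+o(t)\le Q^L(z_{-t})\le Q^L(z)-t\,\xi\cdot(f(z),b)+o(t).$$
Hence $\gamma Q^L-r\ge f\cdot\xi_x+L\|\xi_a\|_q$ at $z$.

Now follow an optimal trajectory from $z$ that initially has $\|\dot a\|_p\le L'$. The same expansion gives $\gamma Q^L-r\le f\cdot\xi_x+L'\|\xi_a\|_q$. Taking $L'=L$ proves the first assertion, and $L'<L$ proves the second.

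(ii) Let $Z:[0,T]\to U$ be an integral curve, and let $\eta>0$. Maximize
$$v(y)+\int_0^th(Z(s))\,ds-\eta t-\frac{|y-Z(t)|^2}{\varepsilon}$$
over $t\in[0,T]$ and $y$ in a compact neighbourhood of the curve in $U$. At a maximizer,
$$|y-Z(t)|^2/\varepsilon\le v(y)-v(Z(t))\to0\qquad\text{as }\varepsilon\to0.$$
For small $\varepsilon$, therefore, $\xi=2(y-Z(t))/\varepsilon$ belongs to $D^+v(y)$. If $t>0$, the derivative in $t$ is nonnegative, so
$$\eta\le h(Z(t))-h(y)+\xi\cdot\big(G(Z(t))-G(y)\big).$$
The right side tends to zero. Thus $t=0$ for small $\varepsilon$. Letting $\varepsilon\to0$ and then $\eta\to0$ gives
$$v(Z(T))+\int_0^Th(Z(s))\,ds\le v(Z(0)).$$
Applying this to $(-G,-h)$ and the reversed curve gives equality. ∎

### 7.2. Proof of Lemma 4.1

We use Cellina's approximate selections [9]. By a partition of unity, there are continuous maps $\sigma_l:S^k\to\mathcal C$ such that $\sigma_l(\theta)$ is a convex combination of elements of sets $\mathcal G_{\theta'}$ with $|\theta'-\theta|<1/l$. The Borsuk–Ulam theorem, applied to $\pi\circ\sigma_l:S^k\to\mathbb R^k$, gives $\theta_l$ with
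$$\pi(\sigma_l(\theta_l))=\pi(\sigma_l(-\theta_l)).$$
Along a subsequence, $\theta_l\to\theta$ and $\sigma_l(\pm\theta_l)\to\sigma^\pm$.

The graph is closed and $\mathcal C$ is compact. So, for every $\eta>0$, the set $\mathcal G_{\theta'}$ lies in the $\eta$-neighbourhood of $\mathcal G_{\pm\theta}$ when $\theta'$ is near $\pm\theta$. These neighbourhoods are convex, and hence $\sigma^\pm\in\mathcal G_{\pm\theta}$. By continuity, $\pi(\sigma^+)=\pi(\sigma^-)$. ∎
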